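# Increasingly stubborn voters need not settle: perpetual oscillation and tower-type consensus times

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the concatenated Friedkin-Johnsen model in which a vote closes every issue and each agent's stubbornness grows with its distance to the outcome. We show that opinions need not converge. On every directed ring of $n\ge3$ agents, every coalition (max-min) voting rule without a veto player has an open set of initial states from which all opinions oscillate forever. This includes the median for odd $n$. The vote then swings $\Theta(\log^* s)$ times in the first $s$ issues. Among coalition rules that are anonymous or neutral, convergence on all strongly connected networks holds exactly for unanimity and dictatorship. On connected undirected networks, opinions converge under every voting rule, but possibly very slowly: we give trees on which the median leads to consensus only after a number of issues that is a tower of exponentials of height $\Theta(n)$. In contrast, whenever voting by the mean leads to consensus, it reaches any given accuracy in polynomially many issues.

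## I. Introduction

Committees, cabinets and negotiating parties meet repeatedly, and each meeting starts from the positions reached in the last. The concatenated Friedkin-Johnsen (FJ) model describes such sequences. Within an issue, agents average their neighbours' opinions as in [1], while remaining partly attached to their starting positions [2]. The resulting opinions are carried over to the next issue. Conditions for consensus are known when stubbornness is constant [3] or follows a prescribed schedule [4].

Ohlin, Bencherki and Tegling [5] closed the loop by letting agents grow more stubborn the further they are from the median vote. They gave sufficient conditions for consensus on the uniformly weighted complete graph, and asked about general graphs and other voting rules. Their simulations sort trajectories into those that reach consensus and those that settle in disagreement. Recently, Wang, Swartling Sennhed, Ohlin and Tegling [6] studied a variant without memory, in which an agent is fully stubborn exactly when it is far from the latest vote. They proved that opinions in this variant converge on every strongly connected network. To our knowledge, convergence for the original model has remained open.

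One might expect it to hold, since an agent's stubbornness never decreases. We show that it fails, and that the voting rule decides the matter.

1. *Oscillation.* On a directed ring, every coalition rule without a veto player oscillates forever from an explicit open set of initial states. The $k$-th swing of the vote occurs at an issue that is a tower of exponentials of height $\Theta(k)$ (Theorem III.1).
2. *Classification.* An anonymous or neutral coalition rule for $n\ge3$ agents guarantees convergence on all strongly connected networks if and only if it is a unanimity rule or a dictatorship. The mean also guarantees convergence, and so does every rule on a connected undirected network (Theorem IV.1 and Corollary IV.2).
3. *Time to consensus.* On a family of undirected trees with equal initial stubbornness, the median leads to consensus after a tower of height $\Theta(n)$ many issues. For the mean, trajectories that reach consensus obey a polynomial bound that is independent of the network (Theorems V.1 and V.2).

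Non-convergent averaging is familiar when communication follows a prescribed schedule with growing pauses [7], [8]. Here the network is fixed and the feedback creates the pauses. The motion resembles the heteroclinic cycles of May and Leonard [9], whose dwell times grow geometrically. Convergence under reciprocal influence is known when the ratios of the influences are bounded [10], but in our setting these ratios can be unbounded. Towers of exponentials, of height logarithmic in $n$, were found by Chazelle [11] in a flocking model with a changing network. Finally, the role of the veto recalls Nakamura's theorem on voting cycles [12], which concerns fixed preferences.

### A. Notation

The influence matrix $W=[w_{ij}]$ is row-stochastic, and agent $i$ *listens to* $j$ if $w_{ij}>0$. These pairs form the graph $\mathcal G(W)$. Intervals of issues or agents contain only integers. We set $\operatorname{tow}(0)=1$ and $\operatorname{tow}(k+1)=e^{\operatorname{tow}(k)}$, and let $\log^*s=\min\{k:\operatorname{tow}(k)\ge s\}$. The $k$-fold iterate of a function $E$ is $E^{(k)}$.

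## II. Problem setup

### A. Opinions and stubbornness across issues

Let $x(s)\in[0,1]^n$ be the opinions at the start of issue $s$, and let $\Theta(s)=\operatorname{diag}(\theta_i(s))$ hold the stubbornness. The discussion ends at the FJ equilibrium

$$x(s+1)=(I-\Theta(s))Wx(s+1)+\Theta(s)x(s).\tag{1}$$

A *voting rule* is a function $\mu$ with $\min_i x_i\le\mu(x)\le\max_i x_i$. Put $\delta_i(s)=|x_i(s)-\mu(x(s))|$. In terms of the susceptibility $u_i=1-\theta_i$, the update of [5] reads

$$u_i(s+1)=u_i(s)\bigl(1-c\,\delta_i(s+1)\bigr).\tag{2}$$

The following assumptions hold throughout.

**Assumption 1.** The graph $\mathcal G(W)$ is strongly connected.

**Assumption 2.** We have $0<c\le1$, and $0<\theta_i(0)<1$ for every $i$.

Write $M(s)$ and $m(s)$ for the largest and smallest opinion, and $d(s)=M(s)-m(s)$. Solving (1) gives $x(s+1)=V(s)x(s)$, where $V=\sum_{k\ge0}((I-\Theta)W)^k\Theta$ is stochastic with positive entries. Hence $M$ is nonincreasing, $m$ is nondecreasing and $d(1)<1$. In particular, every $\theta_i(s)$ remains in $(0,1)$. We denote the limits of $M$ and $m$ by $M_\infty$ and $m_\infty$.

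We call $\Delta_i(s)=x_i(s+1)-x_i(s)$ a *step* of agent $i$, and say that it *ends* at issue $s+1$. By (1),

$$\Delta_i(s)=u_i(s)\bigl([Wx(s+1)]_i-x_i(s)\bigr)=\frac{u_i(s)}{\theta_i(s)}\bigl([Wx(s+1)]_i-x_i(s+1)\bigr).\tag{3}$$

### B. Voting rules

**Definition 1.** A *coalition rule* has the form

$$\mu(x)=\max_{S\in\mathcal W}\ \min_{i\in S}x_i,$$

where $\mathcal W$ is a nonempty family of nonempty sets of agents. Agent $v$ is a *veto player* if $\mu(x)\le x_v$ for all $x$, or if $\mu(x)\ge x_v$ for all $x$.

Such a rule adopts the highest level that some winning coalition supports. Coalition rules belong to Moulin's strategy-proof generalized medians [13]. They include the order statistics, in particular the median for odd $n$ and the *unanimity rules* $\min_i x_i$ and $\max_i x_i$. They also include the *dictatorships* $\mu(x)=x_v$.

A rule is *anonymous* if it is invariant under permutations of the agents. It is *neutral* if $\mu(\mathbf 1-x)=1-\mu(x)$.

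If there is no veto player, then $\mathcal W$ contains no singleton and no agent belongs to all its sets. The vote therefore lies between the second smallest and the second largest opinion.

### C. Convergence and consensus

The opinions *converge* if $x(s)$ has a limit, and *achieve consensus* if $d(s)\to0$. The first lemma says that an agent has a finite budget for moving while it is far from the vote.

**Lemma II.1.** For every agent $i$ and issue $t$,

$$\sum_{s\ge t}\delta_i(s+1)|\Delta_i(s)|\le\sum_{s\ge t}\delta_i(s+1)u_i(s)\le u_i(t)/c.$$

*Proof.* By (3), $|\Delta_i(s)|\le u_i(s)$. By (2), the second sum telescopes. ∎

The second lemma uses a comparison of upper limits, as does the convergence proof in [6].

**Lemma II.2.** If the opinions do not converge, then $M_\infty>m_\infty$, and every agent has $\limsup x_i(s)=M_\infty$ and $\liminf x_i(s)=m_\infty$.

*Proof.* Let $\overline x$ and $\underline x$ be the vectors of upper and lower limits, and let $\omega=\overline x-\underline x$. If $\sum_su_i(s)<\infty$, then $\omega_i=0$. Otherwise, the first form of (3) gives $\overline x_i\le[W\overline x]_i$ and $\underline x_i\ge[W\underline x]_i$. In both cases $\omega_i\le[W\omega]_i$.

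By strong connectivity, any vector $z$ with $z\le Wz$ is constant. So $\omega$ is a positive constant, and all the sums diverge. It follows that $\overline x$ and $\underline x$ are constant as well. ∎

## III. Perpetual oscillation without a veto

Consider a *directed ring* of $n\ge3$ agents, indexed modulo $n$, with $w_{i,i+1}=w_i\in(0,1]$ and $w_{ii}=1-w_i$. Define

$$g_i=x_{i+1}-x_i,\qquad r_i=w_i\,\frac{1-\theta_i}{\theta_i},\qquad R=\max_i r_i.$$

An opinion vector is *unimodal*, with *peak* $p$ and *bottom* $b$, if $p<b<p+n$ and

$$g_i\le0\ \text{ for } p\le i<b,\qquad g_i\ge0\ \text{ for } b\le i<p+n.$$

For $n=3$, every vector is unimodal. Let $N(s)$ count the *swings* up to issue $s$, meaning the passages of the vote between the top and bottom quarters of $[m(0),M(0)]$.

**Theorem III.1.** Consider a directed ring and a coalition rule without a veto player. Suppose that $x(0)$ is unimodal and

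$$(10n)^4R(0)\le c\,d(0).\tag{4}$$

Then every agent satisfies

$$\limsup_{s\to\infty}x_i(s)\ge M(0)-\frac{d(0)}{10},\qquad \liminf_{s\to\infty}x_i(s)\le m(0)+\frac{d(0)}{10}.$$

Moreover, $N(s)=\Theta(\log^*s)$ as $s\to\infty$.

For every ring and every $c$, the hypotheses hold on a nonempty open set of initial states. Condition (4) can be met through high stubbornness or through high self-weights.

**Example III.1.** Take three agents, the median rule, $c=1$, $x(0)=(0,\frac12,1)$, $\theta_i(0)=\frac12$ and $w_i=10^{-6}$. Then (4) holds. Informally, the motion is as follows. Agent 2 holds the vote, keeps its susceptibility and drifts up to agent 3. With the vote beside it, agent 3 stops hardening and eventually sets off towards agent 1. It thereby becomes the median voter, and agent 2 is left near the top. When agent 3 arrives, agent 1 takes over in the same way, and so on.

We now prepare the proof. Coalition rules commute with increasing affine maps. After rescaling the opinions and replacing $c$ by $c\,d(0)$, we may therefore assume

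$$m(0)=0,\qquad M(0)=1,\qquad R(s)\le R(s)/c\le(10n)^{-4}.$$

Since $\theta_i$ is nondecreasing, (3) and Lemma II.1 give

$$\Delta_i(s)=r_i(s)g_i(s+1),\qquad \sum_{s\ge t}r_i(s)\delta_i(s+1)\le R(t)/c.\tag{5}$$

In particular, $|\Delta_i(s)|\le R(s)d(s)\le R(s)$.

### A. Rotation of the profile

The next lemma is a form of the variation-diminishing property of cyclic systems, cf. [14].

**Lemma III.2.** Every $x(s)$ is unimodal, and peaks and bottoms can be chosen so that

$$p(s+1)\le p(s)<b(s+1)\le b(s)<p(s+1)+n.\tag{6}$$

*Proof.* Suppose that $x(s)$ is unimodal, and mark quantities at issue $s+1$ with a prime. By (5),

$$(1+r_j)g_j'=g_j+r_{j+1}g_{j+1}'.\tag{7}$$

No step exceeds $d(s)/2$, so $x_p'\ge x_b'$. Hence there is a largest $i\in[p,b)$ with $g_i'\le0$. Set $b'=i+1$. Downward induction in (7) gives $g_j'\le0$ on $[p,b')$, while $g_j'>0$ on $[b',b)$.

Likewise, there is a largest $i\in[b,p+n)$ with $g_i'\ge0$. Set $p'=i+1-n$. Then $g_j'\ge0$ on $[b,p'+n)$ and $g_j'<0$ on $[p',p)$. ∎

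A *turn* that starts at issue $t$ ends at the first $t'$ with $p(t')\le p(t)-n$. An *epoch* consists of $n$ consecutive turns. For now, either may last forever. Before a turn ends, $p$ takes at most $n$ values and $b$ at most $2n$.

In a completed turn $[t,t']$, each agent $i$ has an issue $\sigma\in(t,t']$ with

$$|g_i(\sigma)|\le2R(t),\qquad x_i(\sigma)\ge M(\sigma)-2R(t).\tag{8}$$

To see this, choose $\sigma$ and a representative of $i$ with $p(\sigma)\le i<p(\sigma-1)$. By (6), the gaps with indices in $[p(\sigma),p(\sigma-1))$ are nonnegative at issue $\sigma-1$ and nonpositive at issue $\sigma$. The same is then true of $g_i$ and of $x_i-x_{p(\sigma)}$, and each of these changes by at most $2R(t)$.

Over two turns, $b$ decreases by at least $n$. By the symmetric argument, each agent also comes within $2R(t)$ of the smallest opinion during those turns.

### B. Erosion of the extremes

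**Lemma III.3.** During an epoch that starts at issue $t$, whether or not it ends, each of $M$ and $m$ changes by at most $5n^2\sqrt{R(t)/c}$.

*Proof.* Put $R=R(t)$ and $\varepsilon=\sqrt{R/c}$. Consider an interval $[t_1,t_2]$ with $t_1\ge t$ on which the peak $p$ is constant, and let $z=M(t_2)$. On this interval agent $p$ does not rise and agent $p-1$ does not fall. In particular, $x_{p-1}\le z$ throughout.

The second largest opinion belongs to $p-1$ or $p+1$, and the vote does not exceed it. Thus, for $t_1\le s<t_2$,

$$\delta_p(s+1)\ge\min\{x_p(s+1)-z,\ |g_p(s+1)|\}.$$

If $x_p(s+1)\ge z+\varepsilon$, this gives $\delta_p(s+1)\ge\varepsilon|g_p(s+1)|$. By (5), such steps have total length at most $R/(c\varepsilon)=\varepsilon$. The remaining steps end in $[z,z+\varepsilon)$, so their total length is at most $\varepsilon+R$. Including one further step,

$$M(t_1)-M(t_2+1)\le2\varepsilon+2R\le\tfrac52\varepsilon.$$

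The same bound holds for $m$ on intervals where $b$ is constant. Each of $p$ and $b$ takes at most $2n^2$ values before the epoch ends. ∎

### C. Absence of deadlock

Let $Z(s)=s+\max_i 1/u_i(s)$.

**Lemma III.4.** There is a constant $C$, depending only on $W$ and $d(1)$, for which the following holds with $E(z)=e^{Cz}$. If $d\ge4/5$ throughout an epoch that starts at $t$, then the epoch ends at an issue $t'$ with $Z(t')\le E^{(3n^5)}(Z(t))$.

*Proof.* Consider an interval on which $(p,b)$ is constant. The agents in $[p,b)$ keep their order and do not rise. The other agents keep their order and do not fall. The difference between an agent of the first group and one of the second is therefore nonincreasing. Cut the interval whenever one of these differences first becomes negative.

This gives at most $n^2$ pieces, which we call *phases*. One ranking of the agents is valid throughout a phase, so the vote equals the opinion of one fixed agent. The pair $(p,b)$ takes at most $3n$ values per turn. Hence the epoch, without its last issue, consists of at most $3n^4$ phases.

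Let $[t_1,t_2]$ lie in a phase, and label the agent who holds the vote by $0$. Every opinion is monotone on this interval. With $w=\min_iw_i$, (5) gives

$$G_i:=\sum_{s=t_1+1}^{t_2}|g_i(s)|\le\frac1{r_i(t_2)}\le\frac1{w\,u_i(t_2)}.$$

Let $K=1/(1-d(1))$, so that $1-z\ge e^{-Kz}$ for $0\le z\le d(1)$. Since $\delta_k\le|g_0|+\dots+|g_{k-1}|$, (2) yields

$$\frac1{u_k(t_2)}\le\frac1{u_k(t_1)}\exp\Bigl(\frac Kw\sum_{i=0}^{k-1}\frac1{u_i(t_2)}\Bigr),\qquad 0\le k<n.$$

For $C$ large enough, induction gives $1/u_k(t_2)\le E^{(k)}(Z(t_1))$. We also have $\frac45(t_2-t_1)\le\sum_iG_i$, and one more issue multiplies $1/u_i$ by at most $K$. After enlarging $C$, we obtain

$$Z(t_2+1)\le E^{(n)}(Z(t_1)).$$

This bounds $t_2$, so every phase is finite. Applying the bound to each phase in turn proves the lemma. ∎

### D. Hardening of all agents

An agent who stayed close to the vote would remain susceptible. The next lemma shows that nobody can do so for a whole epoch.

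**Lemma III.5.** Let $[t,t']$ be a completed epoch with $d(t')\ge4/5$. Put $h=c/R(t)$ and $h'=c/R(t')$. Then

$$h'\ge h\exp\bigl(h/(8n^2)\bigr).$$

*Proof.* Let $t=t_0<\dots<t_n=t'$ delimit the turns, and put $R=R(t)$. Fix any agent and label it $0$. Define $D$ and $\eta>0$ by

$$D=\sum_{s=t}^{t'-1}\delta_0(s+1),\qquad \eta^2=R/c+RD.$$

Note that $2R\le\eta$. Since $|x_i-x_0|\le\delta_i+\delta_0$, (5) gives

$$\sum_{s=t}^{t'-1}|x_i(s+1)-x_0(s+1)|\,|\Delta_i(s)|\le\eta^2\tag{9}$$

for every $i$.

We claim that, for $0\le k<n$, the opinions of agents $0,\dots,k$ differ by at most $2k\eta$ at every issue in $[t_k,t_n]$. This is trivial for $k=0$. Assume it for some $k<n-1$, and set

$$\ell(s)=\min_{0\le j\le k}x_j(s),\qquad f(s)=x_{k+1}(s)-\ell(s).$$

By (8), there is $\sigma\in(t_k,t_{k+1}]$ with $f(\sigma)\le(2k+1)\eta$.

Consider $s\in[\sigma,t_n)$ with $f(s+1)>(2k+1)\eta$. At issue $s+1$, agent $k+1$ is more than $\eta$ above all of $0,\dots,k$. An agent $j\le k$ attaining $\ell(s+1)$ therefore has $g_j(s+1)\ge0$, so it has not fallen. Hence $\ell(s)\le\ell(s+1)$, and

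$$f(s+1)-f(s)\le|\Delta_{k+1}(s)|.$$

By (9), these steps of agent $k+1$ have total length at most $\eta$. Counting from the last issue at which $f\le(2k+1)\eta$, we get $f\le(2k+2)\eta$ on $[\sigma,t_n]$. The mirrored argument bounds $\max_{0\le j\le k}x_j-x_{k+1}$, and the claim follows.

For $k=n-1$, the claim gives $4/5\le2n\eta$. Thus

$$RD\ge\frac4{25n^2}-\frac1{(10n)^4}\ge\frac1{8n^2}.$$

By (2), $r_0(t')\le Re^{-cD}\le R\exp(-h/(8n^2))$. The agent was arbitrary, so the lemma follows. ∎

### E. Proof of Theorem III.1

Let $0=s_0<s_1<\cdots$ be the starting issues of successive epochs, and put $h_k=c/R(s_k)$. We show by induction that $s_k$ is finite and $h_k\ge4^k(10n)^4$.

Suppose this holds up to $k$. By Lemma III.3, the total change of each extreme through the epoch starting at $s_k$ is at most

$$\sum_{j\le k}\frac{5n^2}{2^j\cdot100n^2}\le\frac1{10}.$$

So $M\ge0.9$ and $m\le0.1$ throughout that epoch. By Lemma III.4 the epoch ends. By Lemma III.5,

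$$h_{k+1}\ge h_ke^{12\sqrt{h_k}}\ge4h_k,\tag{10}$$

which completes the induction.

In every epoch, each agent comes within $2R(s_k)$ of both extremes, by (8) and its mirror image. Since $R(s_k)\to0$, the first assertion follows.

To count swings, fix an epoch and an agent. The agent is above $0.89$ at one issue and below $0.11$ at another. Its steps that end in $[0.8,1]$ therefore have total length at least $0.08$. If the vote stayed below $3/4$, then (5) would give $0.08\cdot0.05\le(10n)^{-4}$, which is false. So the vote visits the top quarter in every epoch, and likewise the bottom quarter. On the other hand, the vote is monotone on each of the at most $3n^4$ phases of an epoch. Hence $N(s_k)=\Theta(k)$.

It remains to estimate $s_k$. By (10), $\sqrt{h_k}\ge\operatorname{tow}(k)$. In the epoch starting at $s_k$, each agent travels at least $3/4$, in steps of length at most $1/h_k$. Thus $s_{k+1}\ge\frac34h_k\ge\operatorname{tow}(k)$. Conversely, Lemma III.4 gives $s_k\le E^{(3n^5k)}(Z(0))$, and $E(z)\le\exp(\exp z)$ for large $z$. Therefore $\log^*s_k=\Theta(k)$, and $N(s)=\Theta(\log^*s)$. ∎

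**Remark III.1.** For even $n\ge4$, the theorem covers the lower and the upper median. Their average is not a coalition rule, but for even $n\ge6$ it also fails to guarantee convergence. Split the agents into three groups of size at most $n/2-1$, and let each agent listen equally to all members of the next group. If the members of each group start in the same state, the dynamics are those of the three-agent ring with the median. We do not claim an open set of such states in this case.

## IV. Conditions for convergence

The oscillation depends on both the voting rule and the network.

**Theorem IV.1.** The opinions converge from every initial state if any one of the following holds.

(a) For some $\alpha>0$, either $\mu(x)\le(1-\alpha)\max_ix_i+\alpha\min_ix_i$ for all $x$, or $\mu(x)\ge(1-\alpha)\min_ix_i+\alpha\max_ix_i$ for all $x$.

(b) The voting rule is a dictatorship.

(c) The pairs of agents who listen to each other form a connected graph on all $n$ agents.

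*Proof.* See the Appendix.

Condition (a) covers the mean and both unanimity rules. Condition (c) covers every connected undirected graph, with arbitrary positive weights and any voting rule. Combining this with Theorem III.1 gives the classification.

**Corollary IV.2.** Let $n\ge3$ and let $\mu$ be a coalition rule.

1. On any given directed ring, the opinions converge from every initial state if and only if $\mu$ has a veto player.
2. Suppose that $\mu$ is anonymous or neutral. Then the opinions converge from every initial state on every strongly connected network if and only if $\mu$ is a unanimity rule or a dictatorship.

*Proof.* Without a veto player, Theorem III.1 gives non-convergence on every ring.

Suppose that $\mu(x)\le x_v$ for all $x$; the other kind of veto is symmetric. On a ring, a falling step of agent $v-1$ ends with $x_{v-1}>x_v\ge\mu$, so that $\delta_{v-1}\ge|g_{v-1}|$. The relations (5) do not depend on (4), and they show that these steps have finite total length. Hence $x_{v-1}$ converges. By Lemma II.2 all opinions converge, which proves 1.

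If an anonymous rule has a veto player, then all agents have the same kind of veto, and the rule is $\min$ or $\max$. If a neutral rule has a veto player $v$, then both inequalities in Definition 1 hold, and $\mu(x)=x_v$. Theorem IV.1(a) and (b) give the converse. ∎

## V. Time to consensus

We now ask how long consensus can take when it does occur.

### A. The median on a tree

Let $n=2k+1$. Take a path with agents $1,\dots,k$, and attach $k+1$ leaves to agent 1. Every agent weights its neighbours equally. The attached leaves start at opinion $0$, and agent $j$ of the path starts at $(j-1)/k$. All agents have the same initial stubbornness $\theta$, and the vote is the median.

**Theorem V.1.** Fix $c\in(0,1]$ and $\theta\in(0,1)$. For all sufficiently large $k$, this system achieves consensus, and $T=\min\{s:d(s)<1/4\}$ satisfies

$$\operatorname{tow}(\lfloor k/20\rfloor)\le T\le\operatorname{tow}(2k).$$

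*Proof.* By symmetry, the attached leaves share an opinion $x_0$ and a susceptibility $u_0$. They form a majority, so the vote is $x_0$ and $u_0$ is constant.

Let $D_0=k+1$, and let $D_j$ be the degree of agent $j\ge1$. Define

$$f_{-1}=f_k=0,\qquad f_0=(k+1)(x_1-x_0),\qquad f_j=x_{j+1}-x_j\quad(1\le j<k).$$

With $\kappa_j=D_j\theta_j/u_j$, equation (3) becomes

$$\kappa_j(s)\Delta_j(s)=f_j(s+1)-f_{j-1}(s+1),\qquad0\le j\le k.\tag{11}$$

Suppose that the largest of $f_{-1}(s+1),\dots,f_k(s+1)$ has index $j$ with $0\le j<k$. Then $\Delta_j(s)\ge0\ge\Delta_{j+1}(s)$, so $f_j(s+1)\le f_j(s)$. The mirrored statement holds for the smallest. By induction, $0\le f_j\le1/k$ at all issues.

Consequently $x_0\le\dots\le x_k$, with gaps at most $1/k$, and $u_0\ge\dots\ge u_k$. Moreover,

$$0\le\Delta_0(s)\le\frac1{\theta k^2},\qquad|\Delta_j(s)|\le\frac{u_j(s)}{\theta k}.\tag{12}$$

*Consensus and the upper bound.* Let $a_j=\lim_s1/u_j(s)$, so that $a_0=1/(1-\theta)$. Since $\kappa_i$ is nondecreasing and $x_i\in[0,1]$, summation by parts gives

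$$\sum_{s<t}\kappa_i(s)\Delta_i(s)\le\kappa_i(t-1)\le D_ia_i.$$

Add (11) over the indices $0,\dots,j$ and over the issues. As $\sum_iD_i\le2n$, we obtain $\sum_{s\ge1}f_j(s)\le2na_j$. Hence, for $j<k$,

$$\sum_{s\ge1}\delta_{j+1}(s)\le n^2a_j.$$

All distances are at most $1-1/k$, so $1-c\delta\ge e^{-k\delta}$. By (2), $a_{j+1}\le a_0\exp(n^3a_j)$. Thus every $a_j$ is finite, and $n^4a_{j+1}\le\exp(n^4a_j)$.

Since $d=\delta_k$, the sequence $d(s)$ is summable and consensus is achieved. Furthermore, $T\le4n^2a_{k-1}+1\le\operatorname{tow}(2k)$ for large $k$.

*The lower bound.* If $\delta_j\ge\gamma$ at all issues in $(t,t']$, then (2) and (12) give

$$\sum_{s=t}^{t'}|\Delta_j(s)|\le\frac{u_j(t)}{c\gamma\theta k}.\tag{13}$$

The sum includes the step that ends at $t'+1$. We can therefore use (13) inductively to show that an agent remains far from the vote.

Up to issue $k$, the vote is at most $1/(\theta k)$. By (13) with $\gamma=1/16$, every agent starting at or above $1/8$ moves only $O(1/k)$ in this period, and has

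$$u_j(k)\le e^{-ck/16}.\tag{14}$$

The first of these agents is still below $1/4$ at issue $k$. Since the order is preserved, (14) holds whenever $x_j(k)\ge1/4$. Similarly, (13) with $\gamma=1/4$ shows that $x_k>3/4$ for as long as $x_0\le1/2$.

Let $L=\lfloor k/20\rfloor$. For $0\le\ell\le L$, put $z_\ell=1/4+5\ell/k\le1/2$, and let $T_\ell$ be the first issue with $x_0\ge z_\ell$. These issues are finite because consensus is achieved. We have $T\ge T_L$, and (12) gives $T_0\ge\theta k^2/4$.

Fix $\ell<L$. As the gaps are at most $1/k$, some agent $j$ has

$$z_\ell+2/k\le x_j(k)\le z_\ell+3/k.$$

Apply (13) with $t=k$ and $\gamma=1/k$. Before issue $T_\ell$, this agent moves at most $e^{-ck/16}/(c\theta)\le1/k$, and it stays at least $1/k$ above the vote. For large $k$, it follows that

$$x_j(T_\ell-1)\le z_\ell+4/k,\qquad u_j(T_\ell-1)\le e^{-ck/16}e^{-c(T_\ell-1-k)/k}\le\theta e^{-cT_\ell/k}.$$

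Since $x_0\le x_j$, the vote cannot reach $z_{\ell+1}$ until agent $j$ has moved a further $1/k$. By (12), its steps are now at most $e^{-cT_\ell/k}/k$. Hence

$$T_{\ell+1}\ge e^{cT_\ell/k}.$$

For large $k$, the bound $T_\ell\ge\theta k^2/4$ implies $cT_\ell/(3k)\ge T_\ell^{1/3}$. So $T_{\ell+1}^{1/3}\ge\exp(T_\ell^{1/3})$, and $T_L\ge\operatorname{tow}(L)$. ∎

**Remark V.1.** The conclusion persists on an open neighbourhood of this initial state, so it does not depend on exact symmetry of the leaves. Choose $\beta>0$ with $u_i(s)\ge2\beta$ for all $i$ and $s$. By compactness and positivity of $V$, there is $\gamma>0$ such that $d$ contracts by a factor $1-\gamma$ whenever all $\theta_i\in[\theta/2,1-\beta]$.

Take $t$ with $d(t)<\gamma\beta/2$. Nearby trajectories satisfy the same inequality and have $u_i(t)>3\beta/2$. By induction, their susceptibilities lose at most $\sum_{s>t}d(s)<\beta/2$ afterwards, so they achieve consensus. The bounds on $T$ follow from finitely many strict inequalities, which persist by continuity.

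### B. The mean on any network

No such delay is possible if the vote keeps away from both extremes.

**Theorem V.2.** Suppose that $m(s)+\alpha d(s)\le\mu(x(s))\le M(s)-\alpha d(s)$ for all $s$, where $0<\alpha\le1/2$. If consensus is achieved, then for every $\varepsilon\in(0,1]$,

$$d(s)<\varepsilon\quad\text{whenever}\quad s\ge\frac n{c\alpha\varepsilon}\ln\frac8{c\alpha^2\varepsilon}.$$

For the mean, one can take $\alpha=1/n$.

*Proof.* Put $\eta=c\alpha^2\varepsilon/8$, and suppose that $d(s)\ge\varepsilon$ for such an $s$. Whenever an agent holds an extreme opinion at an issue in $[1,s]$, its susceptibility is multiplied by at most $e^{-c\alpha\varepsilon}$. Each agent is therefore extreme with $u_i>\eta$ at fewer than $\ln(1/\eta)/(c\alpha\varepsilon)$ of these issues. So at some $t\in[1,s]$, a highest and a lowest agent both have susceptibility at most $\eta$.

As long as these two agents have each moved at most $\alpha d(t)/4$ since issue $t$, the spread is at least $3d(t)/4$. Both are then at distance at least $\alpha d(t)/2$ from the vote. By (2) and (3), the total movement of each, including its next step, is at most

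$$\eta\,d(t)\sum_{j\ge0}\Bigl(1-\frac{c\alpha d(t)}2\Bigr)^j=\frac{2\eta}{c\alpha}\le\frac{\alpha d(t)}4.$$

By induction, the spread stays at least $3d(t)/4$ forever. This contradicts consensus. ∎

## VI. Conclusion and future work

Increasingly stubborn voters have a third long-run behaviour besides consensus and settled disagreement. On directed rings they can oscillate forever under every coalition rule without a veto player. Among anonymous or neutral coalition rules, only unanimity and dictatorship exclude this on all strongly connected networks. Connected undirected networks always converge, but under the median, apparent disagreement may dissolve only after a tower of exponentials. Simulations of feasible length can therefore misidentify the outcome.

Three questions remain. We do not know whether a veto player guarantees convergence on every strongly connected network when the rule is neither anonymous nor neutral. We have not determined all directed networks on which the median can oscillate. Finally, the constant in (4) has not been optimized, and it would be useful to locate the true threshold, already for three agents.

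## Appendix

### A. Proof of Theorem IV.1

Suppose that the opinions do not converge, so that Lemma II.2 applies. A *moment* is a sequence of issues $\mathbf s=(s_\nu)$ tending to infinity. Moments are compared termwise.

An opinion, or the vote, is *high* at $\mathbf s$ if its value at $s_\nu$ tends to $M_\infty$. It is *safe* on $[\mathbf t,\mathbf s]$ if, for some $a>0$ and all large $\nu$, it is at least $m_\infty+a$ throughout $[t_\nu,s_\nu]$. Safe at $\mathbf s$ means safe on $[\mathbf s,\mathbf s]$.

Every agent is high at some moment, and high implies safe. Since $m(s)\le m_\infty$, there is no moment at which all agents are safe. We need three further facts.

**(A)** *If $i$ is high at $\mathbf s$, then there is a moment $\mathbf t\le\mathbf s$ such that $i$ is safe on $[\mathbf t,\mathbf s]$, and the vote and all agents to whom $i$ listens are high at $\mathbf t$.*

Fix a small $\varepsilon>0$. For large $\nu$, let $\tau_\nu$ be the last issue before $s_\nu$ with $x_i\le M_\infty-2\varepsilon$. By Lemma II.2, it exists and tends to infinity. The rising steps between $\tau_\nu$ and $s_\nu$ have total length at least $\varepsilon$. The series in Lemma II.1 converges, so for large $\nu$ one of these steps ends at an issue $t_\nu$ with $\delta_i(t_\nu)\le\varepsilon$.

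Now let $\varepsilon$ tend to zero sufficiently slowly with $\nu$. Then $i$ is safe on $[\mathbf t,\mathbf s]$, and both $i$ and the vote are high at $\mathbf t$. Since the step is rising, (3) gives $[Wx(t_\nu)]_i>x_i(t_\nu)$. All opinions are at most $M(t_\nu)\to M_\infty$, so every $j$ with $w_{ij}>0$ is high at $\mathbf t$.

**(B)** *If $i$ listens to $j$, $j$ is safe on $[\mathbf t,\mathbf s]$ and $i$ is safe at $\mathbf t$, then $i$ is safe on $[\mathbf t,\mathbf s]$.*

Let $a$ be the margin of $j$. By (3), a falling step of $i$ that ends at $\tau\in(t_\nu,s_\nu]$ satisfies

$$x_i(\tau)\ge[Wx(\tau)]_i\ge m(\tau)+w_{ij}a.$$

The claim follows because $m(\tau)\to m_\infty$.

**(C)** *If the vote is safe on $[\mathbf t,\mathbf s]$ and $i$ is safe at $\mathbf t$, then $i$ is safe on $[\mathbf t,\mathbf s]$.*

Let $3a$ be a common margin. The steps of $i$ within $[t_\nu,s_\nu]$ that end below $m_\infty+2a$ have $\delta_i\ge a$. By Lemma II.1, their total length tends to zero. Hence $x_i\ge m_\infty+a$ on $[t_\nu,s_\nu]$ for large $\nu$.

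*Case (a).* By reflecting the opinions if necessary, assume the first inequality. Then the upper limit of the vote is at most $M_\infty-\alpha(M_\infty-m_\infty)$. But by (A), the vote is high at some moment, a contradiction.

*Case (b).* Let $v$ be the dictator. Call an agent $j$ *good* if, for every moment $\mathbf s$ at which the vote is high, there is $\mathbf t\le\mathbf s$ such that $j$ is high at $\mathbf t$ and the vote is safe on $[\mathbf t,\mathbf s]$. By (C), $j$ is then safe on $[\mathbf t,\mathbf s]$. In particular, a good agent is safe whenever the vote is high. The dictator is good, with $\mathbf t=\mathbf s$.

Let $v=i_0,i_1,\dots,i_\ell$ be good agents, each listening to the next, and let $i_\ell$ listen to $j$. We show that $j$ is good. Given $\mathbf s$, take the moment $\mathbf t$ for $i_\ell$, and apply (A) there to obtain $\mathbf t'\le\mathbf t$. The vote and $j$ are high at $\mathbf t'$, and $i_\ell$ is safe on $[\mathbf t',\mathbf s]$.

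Since the vote is high at $\mathbf t'$, all of $i_0,\dots,i_\ell$ are safe at $\mathbf t'$. Applying (B) backwards along the path shows that $v$, and hence the vote, is safe on $[\mathbf t',\mathbf s]$. Thus $j$ is good.

By strong connectivity, all agents are good. They are then all safe at any moment at which $v$ is high, a contradiction.

*Case (c).* Fix a moment $\mathbf s$ at which some agent is high. Let $S$ be the set of agents that are high at some $\mathbf t\le\mathbf s$ and safe on $[\mathbf t,\mathbf s]$. This set is nonempty.

Suppose that $i\in S$, and that $i$ and $j$ listen to each other. By (A), there is $\mathbf t'$ such that $j$ is high at $\mathbf t'$ and $i$ is safe on $[\mathbf t',\mathbf s]$. By (B), $j$ is safe on $[\mathbf t',\mathbf s]$, so $j\in S$. By connectivity, all agents belong to $S$ and are safe at $\mathbf s$, a contradiction. ∎

## References

[1] M. H. DeGroot, "Reaching a consensus," *J. Amer. Statist. Assoc.*, vol. 69, 1974.

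[2] N. E. Friedkin and E. C. Johnsen, "Social influence networks and opinion change," *Advances in Group Processes*, vol. 16, 1999.

[3] Y. Tian and L. Wang, "Opinion dynamics in social networks with stubborn agents: An issue-based perspective," *Automatica*, vol. 96, 2018.

[4] L. Wang, C. Bernardo, Y. Hong, F. Vasca, G. Shi and C. Altafini, "Consensus in concatenated opinion dynamics with stubborn agents," *IEEE Trans. Autom. Control*, vol. 68, pp. 4008–4023, 2023.

[5] D. Ohlin, F. Bencherki and E. Tegling, "Achieving consensus in networks of increasingly stubborn voters," arXiv:2405.13703.

[6] L. Wang, J. Swartling Sennhed, D. Ohlin and E. Tegling, "Intransigence or compromise: Concatenated opinion dynamics with voting feedback," arXiv:2611.21113, 2026.

[7] L. Moreau, "Stability of multiagent systems with time-dependent communication links," *IEEE Trans. Autom. Control*, vol. 50, 2005.

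[8] V. D. Blondel, J. M. Hendrickx, A. Olshevsky and J. N. Tsitsiklis, "Convergence in multiagent coordination, consensus, and flocking," in *Proc. IEEE Conf. Decision and Control*, 2005.

[9] R. M. May and W. J. Leonard, "Nonlinear aspects of competition between three species," *SIAM J. Appl. Math.*, vol. 29, 1975.

[10] J. M. Hendrickx and J. N. Tsitsiklis, "Convergence of type-symmetric and cut-balanced consensus seeking systems," *IEEE Trans. Autom. Control*, vol. 58, 2013.

[11] B. Chazelle, "The convergence of bird flocking," *J. ACM*, vol. 61, 2014.

[12] K. Nakamura, "The vetoers in a simple game with ordinal preferences," *Int. J. Game Theory*, vol. 8, 1979.

[13] H. Moulin, "On strategy-proofness and single peakedness," *Public Choice*, vol. 35, 1980.

[14] J. Mallet-Paret and H. L. Smith, "The Poincaré-Bendixson theorem for monotone cyclic feedback systems," *J. Dynam. Differential Equations*, vol. 2, 1990.
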